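# When User-Level Differential Privacy Can Run Forever

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that keeps releasing models trained on user activity eventually exhausts any fixed user-level differential privacy (DP) budget, unless its population grows. With strong composition, $T$ releases take about $\sqrt T$ users. We determine when far fewer suffice. Consider any closed assumption on user behavior that survives deleting, repeating, and reordering users and rounds. We prove a dichotomy: either $O(\log T)$ users suffice for every training pipeline, at any quality target short of the non-private optimum, or some pipeline needs polynomially many users. The second case occurs exactly when the assumption permits *drift*, where one user changes in arbitrarily small steps, or *staircases*, where users switch behavior one at a time. For finite-dimensional assumptions, we also give an exact formula for the best quality that a given pipeline can sustain with a subpolynomial population. The upper bounds come from one mechanism, *Perennial*. It is private on all inputs, supports feedback from releases to future data, and spends budget in a number of rounds that does not depend on $T$.

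## 1 Introduction

Users stay with a service for years, and the service retrains on their activity the whole time. Consider a news application that ships a new ranking model every day. A guarantee for each click says little about a reader who has contributed to a thousand models. That reader needs *user-level* DP, which covers her entire history across all releases.

The Sage platform of Lécuyer et al. [1] showed how to run endlessly under *event-level* DP: split the stream into blocks, retire the blocks whose budget is spent, and rely on new ones. For user-level DP the same method needs a steady supply of new users, which a mature service lacks. Its authors left open the question of which settings can sustain the user-level guarantee.

Without any assumption on behavior, $T$ releases need $\Omega(\sqrt T)$ users [14–16], and strong composition [3] matches this up to logarithmic factors. The question is therefore which assumptions help. We answer it for all assumptions that are closed under selecting users and rounds and under limits. We call these *population classes*.

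Our first result is that only two patterns stand in the way. A class *drifts* if one user's behavior can move a fixed distance in arbitrarily small steps. It *has staircases* if arbitrarily many users can switch between two behaviors one after another.

| Population class | Users needed for $T$ releases of the hardest pipelines |
|---|---|
| No user's behavior ever changes | $\Theta(1)$ |
| Behavior changes, with no drift and no staircases | $\Theta(\log T)$ |
| Drift or staircases | between $T^{\Omega(1)}$ and $\tilde O(\sqrt T)$ |

For binary events, the last row becomes $\tilde\Theta(\sqrt T)$ once a small constant fraction of each round's data may be corrupted. In that setting, strong composition is either nearly optimal or exponentially wasteful.

Our second result concerns a single pipeline. Even when drift or staircases are possible, a modest quality target may be sustainable. For every finite-dimensional class and every pipeline, we identify a threshold $\tau^*$. Looser targets need $O(\log T)$ users, and stricter ones need polynomially many.

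The key to both results is that a platform should pay when the population enters a *new state*, and not whenever the released answer changes. States are hidden, and one round's histogram does not identify them. They can, however, be recognized by correlating each user's current event with the same user's events in a few earlier rounds. Perennial finds those rounds online and privately.

## 2 Background

### 2.1 Streams and Pipelines

There are $n$ users, $T$ rounds, and a finite set $E$ of possible events. In round $t$, user $i$ has a hidden distribution $W_{it}$ on $E$. These distributions form the *hidden matrix* $W$. Its $t$-th column is $w_t$, and the population's distribution is $\bar w_t=\frac1n\sum_i W_{it}$.

The world may choose $w_t$ based on all earlier events and releases. The round's events are then drawn independently across users. At *corruption rate* $\xi$, an adversary may overwrite up to $\xi n$ of them. Unless stated otherwise, $\xi=0$. The platform sees only the resulting column $x_t$, with each event encoded as an indicator vector.

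We write $|\cdot|$ for the $\ell_1$ norm on $\mathbb R^E$. For $u,v\in\mathbb R^{n\times E}$, let
$$\|u\|=\frac1n\sum_i|u_i|,\qquad \langle u,v\rangle=\frac1n\sum_i u_i\cdot v_i .$$
Then $\|u\|^2\le |E|\langle u,u\rangle$. If the entries of $v$ lie in $[-1,1]$, then $|\langle u,v\rangle|\le\|u\|$.

A *pipeline* is a finite set $Y$ of models and a loss $\ell(p,y)$ that is 1-Lipschitz in the distribution $p$. This covers the risk and the excess risk of any per-event loss in $[0,1]$, as well as the error of summary statistics. We extend $\ell(\cdot,y)$ to $\mathbb R^E$ with the same Lipschitz constant. The platform releases $y_t\in Y$ in round $t$, and aims for a *quality target* $\ell(\bar w_t,y_t)\le\tau$.

### 2.2 Population Classes

**Definition 1 (Population class).** A population class $\mathcal C$ is a nonempty set of finite matrices of distributions on $E$. It is closed under deleting, repeating, and reordering rows and columns, and under entrywise limits.

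A class specifies which patterns can occur. It does not tell the platform who the users are or which state they are in.

Call a finite set in a metric space *$\gamma$-connected* if joining points at distance at most $\gamma$ gives a connected graph.

**Definition 2 (Drift, staircases, tameness).**

- $\mathcal C$ *drifts* if there is $\alpha>0$ such that, for every $\gamma>0$, some row of some matrix in $\mathcal C$ has a $\gamma$-connected set of entries of diameter at least $\alpha$.
- $\mathcal C$ *has staircases* if there are distributions $a\ne b$ such that, for every $n$, it contains the $n\times(n+1)$ matrix whose column $j\in\{0,\dots,n\}$ equals $b$ in the first $j$ rows and $a$ elsewhere.
- $\mathcal C$ is *tame* if it does neither.

Let $P(r)$ be the supremum, over matrices in $\mathcal C$, of the number of columns at pairwise distance at least $r$. The class is *totally bounded* if $P(r)<\infty$ for all $r>0$. It has *dimension at most $d$*, for an integer $d$, if $P(r)\le r^{-d}$ for all $r\le1/2$.

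**Examples.** A bounded number of hidden cohorts, each choosing its behavior every round from a finite menu, gives a tame class. So do arbitrarily many cohorts, if only boundedly many leave a common baseline in any round. Boolean matrices of bounded VC dimension have finite dimension [25], but may have staircases.

Tameness does not require the released statistic to be quiet. Take two cohorts whose click probabilities lie in the middle-thirds Cantor set. This class is tame. Yet with cohorts of equal size, the overall click rate can be any number in $[0,1]$ in every round.

### 2.3 Threat Model and Differential Privacy

We do not trust the population assumption for privacy. An adversary picks a user $i$. In each round, based on earlier releases, it supplies two arbitrary event columns that differ only at $i$. The mechanism always receives the first column, or always the second. It is *$(\epsilon,\delta)$-DP* if the two resulting views satisfy $\Pr[V^0\in S]\le e^\epsilon\Pr[V^1\in S]+\delta$ for every event $S$, and symmetrically.

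A mechanism *meets target $\tau$ on $\mathcal C$* if, for every stream whose hidden matrix stays in $\mathcal C$, all $T$ releases meet the target with probability at least $0.99$.

Let $N(T)$ be the least $n_0$ such that, for every $n\ge n_0$, some $(1,\delta_n)$-DP mechanism meets the target. Here $\delta_n=n^{-1-\ln n}/100$ is a convenient negligible function. Constants in asymptotic bounds may depend on the class, the pipeline, and the target.

We use the Laplace mechanism, basic composition, and group privacy [2]. We also use *AboveThreshold* [2, Theorem 3.23]. It adds $\mathrm{Lap}(\beta/2)$ noise to a threshold and $\mathrm{Lap}(\beta)$ noise to each adaptively chosen query, and stops at the first noisy query that reaches the noisy threshold. For queries of sensitivity $1/n$, it is $(4/(n\beta),0)$-DP.

## 3 Perennial Architecture

### 3.1 Anchors and Landmarks

Perennial keeps a secret list $A$ of columns, called *anchors*. Initially $A$ holds the $|E|$ columns in which all users have the same event. The *signature* of a column is its vector of inner products with the anchors. The first $|E|$ coordinates of a signature are thus a histogram.

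Perennial also keeps a set $Z$ of noisy signatures, called *landmarks*. We write $\bar z$ for the histogram coordinates of a landmark $z$. Two landmarks are *linked* if their $\ell_\infty$ distance is at most $17r$. The connected components are *regions*. The *label* of a region is the first $y\in Y$ with $\ell(\bar z,y)\le\tau-\alpha/2$ for all its landmarks, if such a $y$ exists.

> **Perennial**$(\tau,\alpha,r,K,\epsilon)$
>
> Set $\beta=3K^2/(\epsilon n)$, $Z=\emptyset$, and $\theta=6r+\mathrm{Lap}(\beta/2)$. In round $t$:
>
> 1. Compute $f_t=(\langle x_t,v\rangle)_{v\in A}$ and $\Delta_t=\min_{z\in Z}\|f_t-z\|_\infty$, with $\min\emptyset=\infty$.
> 2. If $\Delta_t+\mathrm{Lap}(\beta)<\theta$, the round is *free*. Release the label of the region containing a landmark nearest to $f_t$.
> 3. Otherwise the round is *paid*. Add independent $\mathrm{Lap}(\beta)$ noise to each coordinate of $f_t$, and insert the result $z_t$ into $Z$. Release a minimizer of $\ell(\bar z_t,\cdot)$ and redraw $\theta$. Halt if this is the $K$-th paid round.
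> 4. If some region has no label, end the current *phase*: append to $A$ the columns $x_s$ of this phase's paid rounds, and empty $Z$.

A region without a label signals that the anchors confuse states which need different models. Step 4 responds by adding the confusing rounds as anchors.

Throughout this section, $\epsilon,\delta,\alpha\in(0,1]$, $r\le\alpha/(18|E|)$, $K\ge6/r^2$, and
$$n\ \ge\ \frac{3K^2}{\epsilon r}\,\ln\frac{8K^2T^2}{\delta}. \tag{1}$$
In particular $1/n\le r/2$, and signatures have at most $2K$ coordinates. There are at most $4K^2T$ Laplace draws. By (1), all of them have magnitude at most $r$, except with probability $\delta/2$. We call this event *small noise*.

### 3.2 Privacy

**Theorem 1 (Privacy).** Perennial is $(\epsilon,\delta)$-DP on all streams.

*Proof.* Reveal to the adversary which rounds are paid, and all landmarks. Given these, each coordinate of $f_t$ differs by at most $1/n$ between the two streams, and so does $\Delta_t$ when it is finite.

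Consider a hybrid that runs on stream 1, but picks the nearest landmark in Step 2 using stream 0's signature. The adversary can compute that choice by itself. The hybrid and the real run on stream 0 are therefore the same post-processing of at most $K$ instances of AboveThreshold and $K$ Laplace releases. They are $(\epsilon,0)$-indistinguishable, because $K(4+2K)/(n\beta)\le\epsilon$.

Now couple the hybrid with the real run on stream 1 by giving them the same noise. Under small noise, a free round has $\Delta_t<8r$. The landmarks nearest to the two signatures are then within $2\Delta_t+2/n<17r$ of each other. They lie in one region and give the same label. The two runs thus coincide under small noise, so $\Pr[V^1\in S]\le e^\epsilon\Pr[V^0\in S]+\delta$. The other direction is symmetric. ∎

### 3.3 Quality Control

**Theorem 2 (Bounded spending).** Suppose the hidden matrix always satisfies:

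1. at most $P$ columns are at pairwise distance at least $r$;
2. for every $\gamma$-connected set of columns, some $y$ has loss at most $\tau-\alpha$ on all of them.

Suppose also that $r\le\gamma^2/(56|E|)$, $K\ge6P^2/r^2$, and $\xi\le r/2$. Then, with probability at least $1-\delta$, Perennial never halts and every release meets the target.

*Proof.* Let $\nu_t$ be the event column of round $t$ before corruption, minus $w_t$. Let $v$ be an initial anchor, or one of $x_s,\nu_s$ with $s<t$. Then $v$ is determined by the past, and Hoeffding's inequality gives
$$|\langle\nu_t,v\rangle|\le r^2/2 \tag{2}$$
except with probability $2e^{-nr^4/8}$. There are at most $2K^2T^2$ pairs $(t,v)$. By (1), all instances of (2) hold except with probability $\delta/2$. Assume this and small noise.

Let $g_t=(\langle w_t,v\rangle)_{v\in A}$ be the hidden signature. Then $\|f_t-g_t\|_\infty\le r^2/2+\xi\le r$. In a paid round, $\|z_t-g_t\|_\infty\le2r$.

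*Releases meet the target.* In a free round, the nearest landmark satisfies $|\bar z-\bar w_t|\le9r|E|\le\alpha/2$, so its label has loss at most $\tau$. In a paid round, the release is within $4r|E|\le\alpha$ of the optimal loss. That optimum is at most $\tau-\alpha$, since a single column is $\gamma$-connected.

*Phases are short.* Let $s<t$ be paid rounds of one phase. Then $\|f_t-z_s\|_\infty\ge4r$, so
$$\|w_t-w_s\|\ge\|g_t-g_s\|_\infty\ge r.$$
Hence a phase has at most $P$ paid rounds.

*Few anchors are spoiled by feedback.* Later hidden columns may be correlated with an anchor's sampling noise. To control this, take a maximal set $\mathcal N$ of hidden columns of the whole run at pairwise distance at least $r$. Call round $s$ *spoiled* if $|\langle\nu_s,v\rangle|>r$ for some $v\in\mathcal N$.

Suppose one $v$ spoils $m\ge1$ rounds. We have $\langle v,v\rangle\le1$ and $\langle\nu_s,\nu_s\rangle\le2$. With suitable signs, Cauchy–Schwarz and (2) give
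$$mr<\Big\langle\sum_s\pm\nu_s,\,v\Big\rangle\le\sqrt{2m+m^2r^2/2}.$$
So $m<4/r^2$, and at most $4P/r^2$ rounds are spoiled in total. Every hidden column $w$ is within $r$ of $\mathcal N$. For every unspoiled round $p$, it follows that
$$|\langle x_p-w_p,w\rangle|\le\xi+2r\le3r. \tag{3}$$

*There are few phases.* Call a hidden column *known* in a phase if it is at distance less than $r$ from $w_p$, for some unspoiled paid round $p$ of an earlier phase.

Let $z_s,z_t$ be linked, and put $u=w_s-w_t$. Then $|\langle u,v\rangle|\le21r$ for every anchor $v$. If $w_s$ is known through round $p$, then (3) gives
$$|\langle u,w_s\rangle|\le|\langle u,w_p\rangle|+r\le|\langle u,x_p\rangle|+7r\le28r.$$
If $w_t$ is known too, then $\langle u,u\rangle\le56r$, and so $\|u\|\le\gamma$.

Thus, if all the columns behind a region are known, they are $\gamma$-connected. By the second hypothesis, some $y$ then has $\ell(\bar z,y)\le\tau-\alpha+2r|E|\le\tau-\alpha/2$ throughout the region, which therefore has a label.

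So every completed phase has a paid round whose column is not known. Pick one per phase. At most $4P/r^2$ picks are spoiled. The others are at pairwise distance at least $r$, so there are at most $P$ of them. The number of paid rounds is at most $P(1+P+4P/r^2)<6P^2/r^2\le K$. ∎

## 4 Sustainability Theory

### 4.1 The Best Sustainable Quality

Fix a class and a pipeline. Let $\tau_0=\sup_w\min_y\ell(\bar w,y)$, where $w$ ranges over the columns of matrices in $\mathcal C$. This is the best target one could promise with full knowledge of the hidden matrix. Define
$$\tau^*=\inf_{\gamma>0}\ \sup_{W}\ \min_{y\in Y}\ \max_t\ \ell(\bar w_t,y),$$
where $W$ ranges over the matrices in $\mathcal C$ whose columns are $\gamma$-connected. In words, $\tau^*$ is the best target attainable when states joined by gradual change must share one model.

**Theorem 3 (Sustainable quality).**

(a) If $\mathcal C$ is totally bounded and $\tau>\tau^*$, then $N(T)=O(\log T)$. This persists at every sufficiently small constant corruption rate.

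(b) If $\mathcal C$ has dimension at most $d$ and $\tau<\tau^*$, then $N(T)=\Omega(T^{1/(12d+5)})$.

*Proof of (a).* Choose $\gamma$ and $\alpha\in(0,1]$ so that the supremum above is at most $\tau-\alpha$. Set $r=\min(\alpha/18,\gamma^2/56)/|E|$ and $K=\lceil6P(r)^2/r^2\rceil$. These depend on neither $n$ nor $T$. With $\epsilon=1$ and $\delta=\delta_n$, condition (1) holds for all $n\ge C\ln(2T)$, for a constant $C$. Apply Theorems 1 and 2. ∎

Part (b) is proved in Appendix B.1.

### 4.2 The Dichotomy

The following proposition says that drift and staircases are the only sources of gradual change. It is proved in Appendix A.

**Proposition 4 (Structure of tame classes).** A tame class is totally bounded. Moreover, for every $\alpha>0$ there is $\gamma>0$ such that, in every matrix of the class, every $\gamma$-connected set of columns has diameter at most $\alpha$.

For lower bounds we use a minimal validator. Given distributions $a\ne b$, put $D=|a-b|$. The *test between $a$ and $b$* has $Y=\{0,1\}$, target $D/4$, and losses
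$$\ell(p,0)=(D/2-|p-b|)_+,\qquad \ell(p,1)=(D/2-|p-a|)_+ .$$
It must output 0 at $a$ and 1 at $b$. One of the two losses always vanishes, so $\tau_0=0$.

**Theorem 5 (Dichotomy).** Let $\mathcal C$ be any population class.

(a) If $\mathcal C$ is tame, then $N(T)=O(\log T)$ for every pipeline and every $\tau>\tau_0$. This persists at every sufficiently small constant corruption rate.

(b) If some row in $\mathcal C$ is not constant, some test has $N(T)>\log_6T$.

(c) If $\mathcal C$ is not tame, some test has $N(T)=T^{\Omega(1)}$. More precisely:

- with staircases, $N(T)\ge(T/100)^{1/3}$;
- with staircases and corruption rate $\xi\in(0,1]$, $N(T)\ge\sqrt{\xi T}/18$;
- with drift and $|E|=2$, $N(T)\ge\sqrt T/10$.

*Proof.* For (a), Proposition 4 and the Lipschitz property give $\tau^*\le\tau_0+\alpha$ for every $\alpha>0$. Theorem 3(a) then applies. Part (b) is proved in Appendix B.2, and the three explicit bounds in Appendix B.3.

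It remains to treat drift for general $E$. The matrices of $\mathcal C$ whose rows are all identical form a subclass. Its columns are points of the simplex, so it has finite dimension. Take witnesses of drift with $\gamma\to0$. By compactness, along a subsequence, two far-apart entries of the witnesses converge to distributions $a\ne b$. On the subclass, the test between $a$ and $b$ has $\tau^*\ge D/2$, which exceeds its target. Apply Theorem 3(b). ∎

Two standard bounds complete the table in §1. If all rows are constant, a noisy histogram of the first round serves forever, so $N(T)=O(1)$. For any class, adding Gaussian noise to every round's histogram gives $N(T)=\tilde O(\sqrt T)$. Both hold for every $\tau>\tau_0$.

## 5 Applications

### 5.1 Endless Operation on a Growing Population

Suppose users join at public times, and users $1,\dots,n(t)$ are present in round $t$. The target refers to all present users. Assume that the users present at any time, observed over any finite set of later rounds, form a matrix in $\mathcal C$. Combining Perennial with Sage's idea of retiring old blocks removes the time horizon.

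**Corollary 6 (Endless operation).** Let $\mathcal C$ be totally bounded, $\tau>\tau^*$, and $\epsilon\in(0,1]$. There is a constant $C$ such that the following holds for all $\delta\in(0,1]$. If $n(t)\ge C\ln(2t/\delta)$ for all $t$, then a mechanism meets the target in every round, forever, with probability at least $1-\delta$. It gives user $i$ an $(\epsilon,\delta/i^2)$-DP guarantee.

*Proof.* Choose $\lambda\in(0,1/4]$ with $\tau-6\lambda>\tau^*$, and let $q=1+\lambda$. Epoch $k$ consists of the rounds with $q^k\le n(t)<q^{k+1}$. During it, run a fresh Perennial with target $\tau-6\lambda$ on the users $i$ with $\lambda q^k<i\le q^k$.

Each user takes part in at most $J=\lceil\log_q(1/\lambda)\rceil$ epochs. Give epoch $k$ the parameters $\epsilon/J$ and $\delta(1-q^{-2})q^{-2k}$. The latter sum to at most $\delta$ over all epochs, and to at most $\delta/i^2$ over those of user $i$.

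A nonempty epoch has $q^k\ge C/2$. For large $C$, it uses at least $q^k/2$ users and omits at most a $3\lambda$ fraction of those present. The omission changes any loss by at most $6\lambda$. Its rounds satisfy $\ln(2t/\delta)<q^{k+1}/C$, so the logarithm in (1) is at most $2q^{k+1}/C+2\ln q^k+O(1)$. Hence (1) holds for large $C$. Theorems 1 and 2 and basic composition finish the proof. ∎

### 5.2 Efficient Answers to Exponentially Many Queries

Assuming one-way functions, no efficient DP mechanism answers $n^{2+o(1)}$ arbitrary counting queries on a static dataset [15]. Bounded Littlestone dimension removes this barrier, even when the query family is unknown to the mechanism.

**Corollary 7.** Fix $k$, $\alpha>0$, and $\epsilon\le1$. There is an $(\epsilon,\delta)$-DP mechanism that, with probability at least $1-\delta$, answers $T$ adaptive counting queries within $\alpha$ whenever they come from a family of Littlestone dimension at most $k$. It needs $O_{k,\alpha}(\epsilon^{-1}\log(2T/\delta))$ records. On $n$ records, each query takes $n$ predicate evaluations and $O_{k,\alpha}(n)$ further operations.

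*Proof.* Treat each query as a round whose events are the predicate's values. The Boolean matrices whose columns have Littlestone dimension at most $k$ form a population class. It does not drift, because only two entries are possible. It has no staircases, because thresholds have unbounded Littlestone dimension. Let $Y$ be an $\alpha/2$-grid and let $\ell$ be the absolute error. Apply Proposition 4 and Theorems 1 and 2. ∎

## 6 Related Work

*Accounting on streams.* Block composition [1] charges every release to the blocks it uses. Private multiplicative weights [4], its extension to growing databases [5], and online factorization [6, 7] can do much better than composition. They rely on each query being a known function of a record from a known universe. In our setting a user's record is an unbounded history, and the structure relating its entries is hidden.

*User-level privacy.* Levy et al. [11] and Ghazi et al. [12] reduce the number of users needed when each holds many samples from a common distribution. Here each user contributes one event per round, and distributions vary across users and rounds. Singhal and Steinke [27] exploit a different kind of hidden structure, an unknown low-dimensional subspace.

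*Paying only occasionally.* Joseph et al. [8] track evolving statistics in the local model, at a cost governed by the number of changes. Tame populations can change in every round. Releasing stable answers without noise is an idea we take from Smith and Thakurta [9], and its online combination with AboveThreshold from Bassily et al. [10]. Our addition is the construction of anchors and regions that makes answers stable after boundedly many payments.

*Lower bounds.* The exponents $1/3$ and $1/2$ are those of the Boneh–Shaw [13] and Tardos [14] fingerprinting codes, brought to DP in [15, 16]. Appendix B.3 interpolates between the two with the score argument of [17]. Appendix B.2 adapts the interval argument of Cohen et al. [18]. The new content of Theorem 5 is the converse: excluding drift and staircases is enough to reach logarithmic growth.

*Stability.* Littlestone dimension characterizes private learning [21, 22] and private sanitization of a known class [23, 24]. These results do not give efficient general algorithms, and they do not apply to an unknown class. Appendix A adapts the tree-to-order argument of Shelah and Hodges [19] (see [26] for non-binary versions) and the good sets of Malliaris and Shelah [20].

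## 7 Summary and Future Work

A population class supports all pipelines forever, under user-level DP and with logarithmic growth, exactly when it permits neither drift nor staircases. Every other class needs polynomial growth. For finite-dimensional classes, $\tau^*$ locates this boundary for each individual pipeline.

These results have limits. They concern finite event sets and losses that depend on the current round's distribution. The constants can be enormous, so Perennial establishes a growth rate and is not yet a practical design. We do not determine the exact polynomial exponent of every class, the behavior at $\tau=\tau^*$, or the threshold of an individual pipeline on a class that is neither tame nor finite-dimensional. An empirical question also remains: whether real populations move among states that are separated well enough for $\tau^*$ to be a useful target.

## Appendix A: Structure of Tame Classes

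### A.1 Trees and Homogeneous Sets

A *$\rho$-tree* in a matrix is a complete binary tree whose leaves are rows and whose internal nodes are columns. At each internal node $t$, every leaf $i$ on the left and every leaf $i'$ on the right must satisfy $|W_{it}-W_{i't}|\ge\rho$.

**Lemma 8.** If $\mathcal C$ has no staircases, then for each $\rho>0$ its $\rho$-trees have bounded depth.

*Proof.* First, if the internal nodes of a $\rho$-tree of depth $mh$ are colored with $m$ colors, its nodes and leaves contain a monochromatic $\rho$-tree of depth $h$. To see this, let $h_c(v)$ be the greatest depth of such a tree of color $c$ within the subtree at $v$. These numbers never decrease toward the root. If $v$ has color $c$, then $h_c(v)$ exceeds the smaller of its children's values. By induction, $\sum_ch_c(v)$ is at least the height of $v$.

Now suppose that the depth is unbounded. Fix $k$, and partition the simplex into finitely many cells of diameter at most $1/k$. In a very deep tree, pick a leaf $i_1$ and color each internal node $t$ by the cell of $W_{i_1t}$. Pass to a monochromatic tree with root $t_1$. In one of its two halves, all leaves have entries in column $t_1$ at distance at least $\rho/2$ from $W_{i_1t_1}$. Repeat inside that half.

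This gives arbitrarily long sequences of rows $i_j$ and columns $t_j$ with two properties:

- for $l\ge j$, the cell of $W_{i_jt_l}$ depends only on $j$;
- for $l>j$, $|W_{i_lt_j}-W_{i_jt_j}|\ge\rho/2$.

By the pigeonhole principle and Ramsey's theorem, we can keep $k+1$ indices so that the entries on or above the diagonal lie in one cell, and those below it also lie in one cell. As $k\to\infty$ along a subsequence, these cells converge to points $b$ and $a$ with $|a-b|\ge\rho/2$. By closedness, $\mathcal C$ contains every square matrix with $b$ on and above the diagonal and $a$ below it. Deleting the first row gives a staircase, a contradiction. ∎

Call a set of rows *$\eta$-homogeneous* if, in each column, all but an $\eta$ fraction of its entries lie in a set of diameter at most $3\eta$. We call those entries *typical*.

**Lemma 9.** If $\mathcal C$ has no staircases, then for each $\eta\in(0,1/3]$ there is $\kappa>0$ with the following property. In every matrix of $\mathcal C$, every nonempty set $B$ of rows contains an $\eta$-homogeneous set of size at least $\kappa|B|$.

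*Proof.* Partition the simplex into $m$ cells of diameter at most $\eta$. The *rank* of $B$ is the greatest depth of an $\eta$-tree with leaves in $B$. By Lemma 8 it is at most some constant $h$.

In each column, the cells split $B$ into parts. Call a part heavy if it has at least $\eta|B|/m$ rows. Suppose that, in some column, two heavy parts are at distance at least $\eta$ from each other. One of them has smaller rank than $B$, since otherwise their trees would combine into a deeper one. Replace $B$ by that part.

This can happen at most $h$ times. Afterwards, in every column, the light parts hold at most an $\eta$ fraction of the rows, and all entries in heavy parts are within $3\eta$ of one another. Take $\kappa=(\eta/m)^h$. ∎

### A.2 Proof of Proposition 4

**Total boundedness.** Fix $\eta$, and take $m$ and $\kappa$ from the proof of Lemma 9. Remove homogeneous sets from an $n$-row matrix until at most $\eta n$ rows remain. This produces at most $1/(\kappa\eta)$ sets.

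For each column and each set, record the cell of one typical entry. Consider two columns with the same record. They differ by at most $7\eta$ on every row that is typical for both. All other rows make up at most a $3\eta$ fraction, and there the entries differ by at most 2. The columns are thus within $13\eta$, which gives $P(14\eta)\le m^{1/(\kappa\eta)}$.

**No gradual paths.** Fix $\alpha$. Because there is no drift, there is $\rho>0$ such that every $\rho$-connected set of entries of a single row has diameter less than $\alpha/2$. Put $\eta=\min(\rho/5,1/3)$, and take $m$ and $\kappa$ as above.

Let $w_0,\dots,w_L$ be columns with $\|w_0-w_L\|>\alpha$. At least an $\alpha/4$ fraction of the rows $i$ have $|W_{i0}-W_{iL}|\ge\alpha/2$. For each such row, let $U_i$ be the $\rho$-connected component of $W_{i0}$ among the row's entries. All its other entries, including $W_{iL}$, are at distance more than $\rho$ from $U_i$.

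By the pigeonhole principle, there is a set $B$ of these rows, of density at least $\alpha2^{-m}/4$, whose components $U_i$ meet exactly the same cells. Let $U$ be the union of those cells. Every entry of a row $i\in B$ is of one of two kinds:

- *inside*: it lies in $U_i$, and hence in $U$;
- *outside*: its distance from $U$ exceeds $\rho-\eta\ge4\eta$.

Take a homogeneous set $B'\subseteq B$ from Lemma 9. In each column, its typical entries are all inside or all outside. They are inside for $w_0$ and outside for $w_L$. At a step where this changes, at least $(1-2\eta)|B'|\ge|B'|/3$ rows move by more than $\rho$. That step has length more than $\gamma=\rho\kappa\alpha2^{-m}/12$. ∎

## Appendix B: Lower Bounds

To *silence* a user is to replace her events by a fixed event. All mechanisms here are $(1,\delta_n)$-DP, and $n\delta_n\le0.01$.

### B.1 Gradual Paths: Proof of Theorem 3(b)

Let $n$ be large, let $T\ge n^{12d+5}$, and suppose that a mechanism meets the target. Put $\sigma=(\tau^*-\tau)/3$, $\gamma=n^{-2}$, and $k=2d+1$.

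**The population.** Some matrix in $\mathcal C$ has $\gamma$-connected columns such that every $y$ has loss more than $\tau+2\sigma$ on one of them. Take a maximal subset of columns at pairwise distance at least $\gamma$. It has at most $n^{2d}$ members and is $3\gamma$-connected. Every $y$ has loss more than $\tau+\sigma$ on one member.

Traversing a spanning tree gives a closed walk $(u_j)_{j\in\mathbb Z_m}$ through all members, with $1\le m\le2n^{2d}$ and steps of length at most $3\gamma$. Draw the $n$ users as independent uniform rows. By Hoeffding's inequality, with probability $1-o(1)$ every $\bar u_j$ is preserved to within $\sigma$. In that case every $y$ misses the target on some $u_j$.

**The stream.** In each round, independently draw a uniform $j_t\in\mathbb Z_m$ and a fair bit $c_t$. Draw event columns $X_t^0$ from $u_{j_t}$ and $X_t^1$ from $u_{j_t-1}$, using a maximal coupling for each user and independence across users. Give $X_t^{c_t}$ to the mechanism. This is a valid stream, whose hidden column has index $J_t=j_t-c_t$.

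Let $S_t$ be the set of users on which $X_t^0$ and $X_t^1$ differ. Averaging over the choice of users,
$$\Pr[|S_t|>k]\le(1.5n\gamma)^{k+1}=O(n^{-2d-2}).$$
By Markov's inequality, with probability $1-o(1)$ at most $Tn^{-2d-1}$ rounds have $|S_t|>k$.

Let $R_{j,c}(y)$ count the rounds with $J_t=j$, $c_t=c$, and release $y$. We compare these counts in two ways.

**Same column.** The bits $c_t$ are independent of the indices $J_t$ and of the data that the mechanism receives. By Hoeffding's inequality,
$$|R_{j,0}(y)-R_{j,1}(y)|\le n\sqrt T \tag{4}$$
except with probability $2e^{-n^2/2}$.

**Adjacent columns.** Condition on the users and on all $j_t,X_t^0,X_t^1$. For a set $S$ of at most $k$ users, consider
$$Q_{j,S,y}=\sum_{t:\ j_t=j,\ S_t=S}(-1)^{c_t}\,\mathbf 1[y_t=y].$$
If $S$ is silenced, the releases are independent of the bits in this sum. Then $|Q_{j,S,y}|>n\sqrt T$ has probability at most $2e^{-n^2/2}$. By group privacy, its probability in the real run is at most $e^k(2e^{-n^2/2}+k\delta_n)$.

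There are polynomially many triples $(j,S,y)$, and $\delta_n$ is negligible. So with probability $1-o(1)$, all instances of (4) hold, and for every $y$,
$$\sum_j|R_{j,0}(y)-R_{j-1,1}(y)|\le m(n+1)^kn\sqrt T+Tn^{-2d-1}. \tag{5}$$

**Conclusion.** With probability $1-o(1)$, at least $T/(4m)$ rounds have $J_t=0$ and $c_t=0$. Then some $y$ has $R_{0,0}(y)\ge T/(4m|Y|)$. If every release meets the target, this $y$ has $R_{j,0}(y)=0$ for some $j$. All these events hold together with positive probability. Summing (4) and (5) along the walk gives
$$\frac{T}{4m|Y|}\le2m(n+1)^kn\sqrt T+Tn^{-2d-1}.$$
Since $m\le2n^{2d}$, this forces $T=O(n^{12d+4})$, a contradiction. Taking $n=\lfloor T^{1/(12d+5)}\rfloor$ proves the claim. ∎

### B.2 The Logarithmic Bound: Proof of Theorem 5(b)

Let $a\ne b$ occur in one row. Then $\mathcal C$ contains every matrix whose columns are all-$a$ or all-$b$. Choose each column by a fair coin, and suppose that a mechanism meets the target of the test for $T\ge6^n$ rounds. Let $F$ be the first round with a wrong release.

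We build nested intervals $I_j$ of length $6^{n-j}$, together with experiments $\Pr_j$ in which users $1,\dots,j$ are silent throughout $I_j$. Define
$$\Psi_j=\Pr\nolimits_j[F<\min I_j]+2\Pr\nolimits_j[F\in I_j].$$
Start with $I_0=\{1,\dots,6^n\}$ and the real stream, so that $\Psi_0\le0.02$.

Given $I_j$, put $\mu=\Pr_j[F\in I_j]$. Split $I_j$ into six equal intervals, and let $I_{j+1}$ be one that contains $F$ with probability at most $\mu/6$. Silence user $j+1$ from round $\min I_{j+1}$ on.

Earlier releases are unaffected, so the first term of $\Psi$ grows by at most $\mu$. Privacy gives $\Pr_{j+1}[F\in I_{j+1}]\le e\mu/6+\delta_n\le\mu/2+\delta_n$. Hence $\Psi_{j+1}\le\Psi_j+2\delta_n$, and $\Psi_n\le0.04$.

In the single round of $I_n$, everyone is silent, so the release is independent of that round's coin. Thus $\Psi_n\ge1/2$, a contradiction. ∎

### B.3 The Explicit Bounds of Theorem 5(c)

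Fix $a\ne b$, and partition the users into $L$ layers. In each round, independently draw $\theta_t$ uniformly from $[0,L]$. A user $i$ in layer $j$ gets an independent bit $h_{it}$ with mean
$$p_j(\theta_t)=\sin^2\!\Big(\frac\pi2\min\{1,(\theta_t-j+1)_+\}\Big).$$
Her event is drawn from $b$ if the bit is 1, and from $a$ otherwise. Only the *active* layer $\lceil\theta_t\rceil$ has random bits.

**Lemma 10.** Let $G_t(\theta)=\Pr[y_t=1\mid\theta_t=\theta]$. If $G_t(0)\le0.01$ and $G_t(L)\ge0.99$ for all $t$, then $n\ge\sqrt{T/L}/10$.

*Proof.* For a user in the active layer, whose bit has mean $p$, put $s_{it}=(h_{it}-p)/\sqrt{p(1-p)}$. For all other users put $s_{it}=0$. The function $G_t$ is continuous. Since $p'=\pi\sqrt{p(1-p)}$, at non-integer $\theta$ we have
$$G_t'(\theta)=\pi\,\mathbb E\Big[y_t\sum_is_{it}\ \Big|\ \theta_t=\theta\Big].$$
Integrate over $\theta$, and put $H_i=\sum_ty_ts_{it}$. This gives
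$$\sum_i\mathbb EH_i\ge\frac{0.98\,T}{\pi L}\ge\frac{0.3\,T}{L}.$$

Let $H_i'$ be the same sum, computed with the releases of a run in which $i$ is silenced. Given all $\theta_t$, those releases are independent of the scores $s_{it}$, which are independent and centered. Hence $\mathbb E(H_i')^2\le T/L$.

Both $|H_i|$ and $|H_i'|$ are at most $\sum_t|s_{it}|$, whose mean is at most $T/L$. Applying privacy conditionally on all $\theta_t$, bits, and events gives
$$\mathbb EH_i\le\mathbb E(H_i)_+\le e\,\mathbb E(H_i')_++\delta_nT/L\le e\sqrt{T/L}+\delta_nT/L.$$
Summing over $i$ yields $0.29\sqrt{T/L}\le en$. ∎

At $\theta_t=0$ the column is all-$a$, and at $\theta_t=L$ it is all-$b$. A mechanism that meets the target of the test therefore satisfies the lemma's hypothesis whenever the constructed stream is valid for the class. We check validity in the three cases.

**Staircases.** Take $L=n$, with one user per layer, and let the bits $h_{it}$ determine the hidden entries. Every hidden column is then a staircase column. The lemma gives $n^3\ge T/100$.

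**Staircases with corruption.** If $\xi n\ge1$, use layers of at most $\lfloor\xi n\rfloor$ users, with $L\le3/\xi$. Give the active layer the hidden entry $a$, and let the adversary overwrite its events with those of the construction. The lemma gives $n\ge\sqrt{\xi T}/18$. If $\xi n<1$, the preceding case has $L=n<1/\xi$ and gives the same bound.

**Drift with binary events.** The simplex is now a segment. By compactness and closedness, there are $a\ne b$ such that $\mathcal C$ contains every row with entries between $a$ and $b$. It therefore contains every matrix whose columns are constant with such values. Take $L=1$. Given $\theta_t$, the events are independent draws from $(1-p)a+pb$, so the stream is valid. The lemma gives $n\ge\sqrt T/10$. ∎
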